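# Non-linear Sketches without Bad Local Minima: Metric Entropy and the Intrinsic Dimension of Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The intrinsic dimension of a task is measured by training in a random linear subspace. Schioppa found a task for which it approaches the parameter count $N$, and suggested that non-linear projections may be needed to lower it. We determine how far they can lower it for convex losses with gradient and Hessian bounded by one.

Let $P$ be any set of candidate updates in the unit ball of $\mathbb R^N$, and let $H$ be one plus the logarithm of its covering number at scale $\varepsilon/2$. We construct a random smooth periodic map $\Psi:\mathbb R^D\to\mathbb R^N$, depending on $P$ but not on the loss, with $D=O(H\varepsilon^{-5}\log\log(N/\varepsilon))$. For each such loss $L$, with probability $0.99$, every local minimum of $L\circ\Psi$ has loss at most $\inf_PL+\varepsilon$. So does every approximate second-order stationary point.

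Among maps with polynomially bounded derivatives, this dimension is optimal up to logarithms, powers of $\varepsilon$ and a constant change of covering scale. For some polytopes and constant $\varepsilon$ it is $O(\log N\log\log N)$, while random linear maps need $\Omega(N)$ dimensions and deterministic maps with the same guarantee need $\Omega(N/\log N)$.

## 1 Introduction

**Overview** We study training through a reparametrization $\theta=\Psi(\omega)$, where $\omega\in\mathbb R^D$ is trained and $\Psi$ is drawn before the task is seen. We show that a non-linear $\Psi$, built from a gradient sketch, can use exponentially fewer dimensions than a linear one. For smooth convex losses it does so without creating any substantially suboptimal local minimum.

**Motivation** The intrinsic dimension [1, 2] is the smallest $D$ for which training in a random $D$-dimensional subspace recovers most of the performance of full training. It is used as a proxy for the description length of a solution. Schioppa [3] built sketches efficient enough to measure it on a summarization task, where it turned out to be close to $N$. That paper proposes non-linear projections as a way to uncover a smaller dimension.

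It is easy to see why they might help. A low-dimensional subspace is far from most coordinate vectors, although each has a description of $\log_2N$ bits. A curved manifold can pass near all of them.

The difficulty is training. Restricting a convex loss to a curved manifold usually creates bad local minima, and the usual remedy is to add parameters. We therefore ask whether a parametrization can be about as small as the description length and still be trainable by local search from every starting point. Our contributions are:

1. *A Low-Dimensional Landscape without Bad Local Minima*: For every compact convex set $K$ in the unit ball, of Gaussian width at most $w\ge1$, we construct a random map with $D=O(w^2\varepsilon^{-5}\log\log(N/\varepsilon))$. For each loss with gradient and Hessian bounded by one, with high probability, all approximate second-order stationary points are $\varepsilon$-stationary over $K$. For convex losses they are $\varepsilon$-optimal (Thm. 3.2).

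2. *An Entropy Lower Bound*: A Lipschitz map on a bounded domain that serves all such convex losses needs a dimension proportional to the metric entropy, up to a logarithm and a power of $\varepsilon$ (Thm. 3.3).

3. *Separations*: Randomness and non-linearity are both needed. For some sets, either one alone saves at most a logarithmic factor among maps with polynomially bounded derivatives (Thm. 3.1).

For smooth convex losses this leads to two conclusions:

1. *Compressible Solutions Are Trainable*: Suppose a fixed decoder describes a good update in the unit ball with $b$ bits. Then local search in $O(b\log\log N)$ dimensions matches its loss to any constant accuracy (Sec. 4).

2. *High Linear Intrinsic Dimension Does Not Imply a Complex Task*: The linear dimension can be exponentially larger than the dimension needed for training.

**Paper organization** Sec. 2 discusses earlier work. Sec. 3 develops the construction and states the theorems. Sec. 4 derives their consequences, and Sec. 5 lists limitations. The theorems are proved in Appendix A.

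## 2 Related Work

**Intrinsic dimension** Training in random subspaces was introduced in [1] and applied to language models in [2, 3]. Larsen et al. [4] relate the required dimension to the Gaussian width of sublevel sets. Cheng et al. [5] give predictors based on a quadratic model and mention non-linear random maps among future directions. Non-linear parametrizations are used in practice, for example low-rank adapters [6] and frozen random generators [7]. We know of no earlier landscape guarantee at a dimension governed by the entropy of an arbitrary set.

**Non-linear approximation** Cohen, DeVore, Petrova and Wojtaszczyk [8] show that compact sets in Hilbert space have approximate Lipschitz parametrizations whose dimension is proportional to their metric entropy. This settles representation. It does not control the local minima of a loss composed with the parametrization, which is our subject.

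**Benign parametrizations** The Burer–Monteiro factorization has no spurious second-order stationary points for generic costs, under regularity assumptions, once the rank is large enough [9]. Waldspurger and Waters [10] show that the rank threshold is essentially sharp. Levin, Kileel and Boumal [11] characterize when a fixed smooth parametrization sends second-order stationary points to stationary points for all losses. Thm. 3.1(b) is an elementary obstruction in that setting. Our construction avoids it by drawing the map independently of the loss.

Using an unused factor to certify optimality is an idea from [12, 13]. The new steps here are a mechanism that forces factors to be unused, and a sketch that steers them without increasing the dimension to $N$. Some ways of removing local minima only move them to infinity [14]. This cannot happen for our periodic maps.

**Sketching** Sketches support special-purpose algorithms for learning sparse models in small memory [15, 16]. We place the sketch inside the parametrization, so that a generic optimizer can be used. The starting point is the *implicit gradient sketch* of [3]: differentiating through a random linear map sketches the gradient. We also use one-bit decoding in the manner of Plan and Vershynin [17, 18], smoothed linear maximization [19], and the Frank–Wolfe gap [20].

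## 3 Design Principles for Trainable Non-linear Projections

**Setting.** The vector $\theta\in\mathbb R^N$ is the displacement from the initial model. Throughout, $N\ge16$ and $0<\varepsilon\le1/10$. Implied constants are universal, and unlabelled norms are Euclidean or operator norms.

- A loss $L:\mathbb R^N\to\mathbb R$ is *admissible* if it is $C^2$ and satisfies $\|\nabla L\|\le1$ and $\|\nabla^2L\|\le1$ on the ball of radius 2. Other bounds reduce to these by rescaling $L$ and $\varepsilon$.
- A map $\Psi:\mathbb R^D\to\mathbb R^N$ is *$\Lambda$-regular* if it is smooth, is $2\pi$-periodic in each coordinate, takes values in the ball of radius 2, and has its first three derivatives bounded by $\Lambda$.
- A point is *$\gamma$-stable* for a function $F$ if $\|\nabla F\|\le\gamma$ and $\nabla^2F\succeq-\gamma I$ there. Every local minimum is $\gamma$-stable.

Let $K$ be a non-empty compact convex subset of the unit ball. Its Gaussian width is $w(K)=\mathbb E\max_{a\in K}\langle\xi,a\rangle$, where $\xi$ is a standard Gaussian vector. Fix $w\in[1,\sqrt N]$ with $w\ge w(K)$. Stationarity over $K$ is measured by

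$$\operatorname{gap}_K(\theta)=\max_{a\in K}\langle\nabla L(\theta),\theta-a\rangle .$$

If $L$ is convex, then $L(\theta)\le\min_KL+\operatorname{gap}_K(\theta)$.

**Registers: steering with an implicit sketch.** Put

$$\eta=\varepsilon/1000,\qquad d=\lceil Cw^2\eta^{-4}\rceil,\qquad m=\lceil16000/\varepsilon\rceil,\qquad U=4\sqrt N,$$

where $C$ is a large constant. Let $\Phi$ be a standard Gaussian $d\times N$ matrix multiplied by $\sqrt{\pi/2}/d$, so that $\mathbb E\|\Phi v\|_1=\|v\|$. This is the only randomness in the construction.

Let $\sigma:\mathbb R^N\to K$ be a *soft maximizer*. By this we mean a smooth map whose first three derivatives are bounded by $(N/\varepsilon)^{O(1)}$ and which satisfies

$$\langle y,\sigma(y)\rangle\ge\max_{a\in K}\langle y,a\rangle-\eta\qquad\text{for all }y. \tag{1}$$

One always exists (Lemma A.1). A *register* is a block $z\in\mathbb R^d$ of trainable parameters. It determines

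$$u(z)=\Phi^T\sin z,\qquad a(z)=\sigma(u(z))\in K,$$

with the sine taken entrywise.

Every register will add a tiny term $\delta u(z)$ to the model. Call a register *idle* if its point $a(z)$ has zero weight in the model. To first order, an idle register then affects the loss only through $\delta\langle\Phi g,\sin z\rangle$, where $g$ is the current gradient. Local minimization drives $\sin z$ to $-\operatorname{sign}(\Phi g)$. The register now holds a one-bit sketch of $g$, and $a(z)$ nearly minimizes $\langle g,\cdot\rangle$ over $K$.

**Switches: using an idle register.** A *switch* consists of two registers $z,z'$ and an angle $s$. With $c=\cos s$, its output is

$$\frac{1+c}{2}\,a(z)+\frac{1-c}{2}\,a(z').$$

If $c=1$, then $z'$ is idle and finds a good point of $K$. Unless $a(z)$ is about as good, moving weight to $z'$ lowers the loss. The remaining danger is a mixed state $|c|<1$, in which neither register is idle. The curvature of $L$ can make such a state a local minimum.

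**Removing mixed states.** We make the loss concave in $c$. Suppose that a second group of switches already points in a descent direction, and let its weight increase with $c^2$. This contributes negative curvature proportional to that weight.

The positive curvature to be overcome is proportional to the *square* of the weight of the first group. The second group can therefore be much lighter than the first. It is in turn controlled by a third group, and so on. The weights decay doubly exponentially, and after $O(\log\log(N/\varepsilon))$ groups the term $\delta u(z)$ is itself strong enough to supply the curvature.

**The map.** Put $W_0=1$, $W_1=1/100$, and $W_{j+1}=W_j^2$ for $j\ge1$. Use layers $j=0,\dots,J$ of $m$ switches each, and one further register $z_*$. The number of parameters is

$$D=d+(J+1)m(2d+1).$$

Take the least $J\ge1$ for which

$$\delta:=W_{J+1}\le\frac{\eta^2}{40DU^2}. \tag{2}$$

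Let $b_j\in K$ be the average output of layer $j$. Let $q_j\in[1,2]$ be one plus the average of $c^2$ over that layer. Define

$$\lambda_0=1,\qquad \lambda_j=W_jq_{j-1}\quad(1\le j\le J),\qquad S=\sum_{j=0}^J\lambda_j,\qquad \bar\theta=\frac1S\sum_{j=0}^J\lambda_jb_j .$$

Then $1\le S\le2$ and $\bar\theta\in K$. The parametrization is

$$\Psi(\omega)=\bar\theta+\delta\Big(q_Ju(z_*)+\sum_z u(z)\Big), \tag{3}$$

where $\omega$ collects all registers and angles, and the sum runs over the registers of all switches.

**Theoretical results** We begin with the limitations of linear maps and of deterministic maps.

**Theorem 3.1.** *Suppose that $K$ contains the coordinate vectors $e_1,\dots,e_N$.*

*(a) Let $\Psi:\mathbb R^D\to\mathbb R^N$ be a random affine map. Suppose that for each convex admissible $L$ we have $\inf L\circ\Psi\le\min_KL+1/10$ with probability at least $1/2$. Then $D\ge N/5-1$.*

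*(b) Let $\Psi$ be any fixed smooth map with $(D+1)(D+2)\le N$. For some convex admissible $L$, the function $L\circ\Psi$ has a local minimum of value greater than $\min_KL+1/10$.*

*(c) For all large $N$, such a $K$ can be chosen as a polytope with at most $2N^3$ vertices for which the following holds. Let $\Lambda\ge N$, and let $\Psi$ be a fixed $\Lambda$-regular map. Suppose that for every linear admissible $L$, every $\Lambda^{-1}$-stable point $\omega$ of $L\circ\Psi$ has $\operatorname{gap}_K(\Psi(\omega))\le1/10$. Then $D=\Omega(N/\log\Lambda)$.*

Our main result is that the random non-linear map (3) escapes all three bounds.

**Theorem 3.2.** *The map (3) has*

$$D=O\big(w^2\varepsilon^{-5}\log\log(N/\varepsilon)\big).$$

*There is $\Lambda=(N/\varepsilon)^{O(1)}$ such that, for each admissible $L$, the following hold with probability at least $1-e^{-5w^2}$:*

1. *$\Psi$ is $\Lambda$-regular, and its image lies within distance $\varepsilon$ of $K$.*
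2. *Every $\Lambda^{-1}$-stable point $\omega$ of $L\circ\Psi$ satisfies $\operatorname{gap}_K(\Psi(\omega))\le\varepsilon$.*

*If $L$ is also convex, every such point satisfies $L(\Psi(\omega))\le\min_KL+\varepsilon$.*

A polytope with $M$ vertices in the unit ball has width at most $\sqrt{2\log M}$. For the polytope of Thm. 3.1(c) and $\varepsilon=1/10$, Thm. 3.2 therefore gives $D=O(\log N\log\log N)$.

Finally we bound the dimension from below, without any requirement of trainability. For a non-empty set $P$ in the unit ball, let $H(P,r)$ be the logarithm of the least number of balls of radius $r$, centred in $P$, that cover $P$.

**Theorem 3.3.** *Let $\Lambda\ge2$, and let $\Psi$ be a random $\Lambda$-Lipschitz map from the ball of radius $\Lambda$ in $\mathbb R^D$ to $\mathbb R^N$. Suppose that for each convex admissible $L$ we have $\inf L\circ\Psi\le\inf_PL+\varepsilon$ with probability at least $1/2$. Then*

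$$D=\Omega\!\left(\frac{\varepsilon^4H(P,20\varepsilon)}{\log(\Lambda/\varepsilon)}\right).$$

## 4 Applying Non-linear Projections

**Characterizing the non-linear intrinsic dimension.** Fix $\Lambda=(N/\varepsilon)^{C_0}$, where $C_0$ is a sufficiently large constant. Let $D_{\rm nl}(P,\varepsilon)$ be the least $D\ge1$ that admits a random map with the following property. For each convex admissible $L$, with probability at least $0.99$, the map is $\Lambda$-regular and all $\Lambda^{-1}$-stable points have loss at most $\inf_PL+\varepsilon$.

**Corollary 4.1.** *For every non-empty $P$ in the unit ball, convex or not,*

$$\frac{\varepsilon^4H(P,20\varepsilon)}{\log(N/\varepsilon)}\ \lesssim\ D_{\rm nl}(P,\varepsilon)\ \lesssim\ \frac{1+H(P,\varepsilon/2)}{\varepsilon^5}\,\log\log\frac N\varepsilon .$$

*Proof.* Let $K$ be the convex hull of a smallest $\varepsilon/2$-net of $P$. Then $w(K)^2\le\min\{N,2H(P,\varepsilon/2)\}$ and $\min_KL\le\inf_PL+\varepsilon/2$. Thm. 3.2 at accuracy $\varepsilon/2$ gives the upper bound.

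If $D>N$, the lower bound follows from $H(P,20\varepsilon)\le N\log(3/\varepsilon)$. Otherwise one period of $\Psi$ fits in the ball of radius $\Lambda$. Replace $\Psi$ by zero whenever it is not regular. A periodic loss attains its minimum, which is a stable point, so Thm. 3.3 applies. ∎

**From compression to training.** Take $P$ to be the set of outputs, within the unit ball, of any fixed decoder on $b$-bit strings. Then $H(P,r)\le b$ at every scale. Table 1 lists this and other examples, using standard covering bounds. The linear lower bounds come from the proof of Thm. 3.1(a), which uses only the targets $e_i$.

*Table 1: Dimensions for convex admissible losses at $\varepsilon=1/10$. All candidates have Euclidean norm at most one. The last column omits a factor $O(\log\log N)$.*

| Candidate updates | Random linear maps need | Thm. 3.2 uses |
|---|---|---|
| $k$-sparse vectors | $\Omega(N)$ | $k\log(eN/k)$ |
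| $n\times n$ matrices of rank at most $r$ | $\Omega(n^2)$ | $rn$ |
| Rank-one tensors in $(\mathbb R^n)^{\otimes p}$, $p\ge2$ | $\Omega(n^p)$ | $pn\log p$ |
| Outputs of a $b$-bit decoder | $\Omega(N)$ for some decoder, if $b\ge\log_2N$ | $b$ |

**Training from any starting point.** Jin et al. [21] prove the following. Let $F:\mathbb R^D\to\mathbb R$ have an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and let $\nu\le\ell^2/\rho$. With probability $1-p$, perturbed gradient descent returns a point with $\|\nabla F\|\le\nu$ and $\nabla^2F\succeq-\sqrt{\rho\nu}\,I$. It uses $O\big(\ell\Delta\nu^{-2}\log^4(D\ell\Delta/(\nu^2p))\big)$ steps, where $\Delta$ bounds the initial suboptimality.

Suppose that $\nabla^2L$ is 1-Lipschitz on the ball of radius 2. For $F=L\circ\Psi$ we may then take $\Delta=4$, $\ell=\rho=\Lambda^{O(1)}$ and $\nu=1/(\rho\Lambda^2)$. This proves:

**Corollary 4.2.** *Let $L$ be admissible with a 1-Lipschitz Hessian, and suppose that the event of Thm. 3.2 holds. From any starting point, perturbed gradient descent on $L\circ\Psi$ reaches $\operatorname{gap}_K\le\varepsilon$ in $(N/\varepsilon)^{O(1)}$ steps, with probability at least $0.99$.*

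**Cost of the projection.** One evaluation of $\Psi$ uses $O(\varepsilon^{-1}\log\log(N/\varepsilon))$ products with $\Phi^T$ and evaluations of $\sigma$. For the $\ell_1$ ball one can use the softmax over its $2N$ vertices:

$$\sigma(y)_i=\frac{\sinh(\beta y_i)}{\sum_k\cosh(\beta y_k)},\qquad \beta=\frac{\log(2N)}{\eta}.$$

At constant accuracy, $\Psi$ then costs $O(N\log N\log\log N)$ operations.

## 5 Conclusions and Limitations

For smooth convex losses, non-linear projections lower the intrinsic dimension to the metric entropy of the candidate updates, up to the factors in Cor. 4.1. The resulting landscape can be optimized by a generic local method. This gives a rigorous form of the proposal in [3].

The results have several limitations:

- The candidate set must be chosen in advance, and the loss must be independent of the sketch.
- For non-convex losses we prove first-order stationarity over $K$, not global optimality. In particular, we make no claim about the summarization task of [3].
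- The map is efficient only when a soft maximizer is. For sets such as rank-one tensors, linear maximization is computationally hard.
- The powers of $\varepsilon$ in the two bounds do not match, and the polynomial in Cor. 4.2 is large. We have not run experiments.

## A Appendix: Theory

We use the Sudakov–Fernique inequality, the norm bound for Gaussian matrices and concentration on the sphere in their standard forms [22].

### A.1 Soft maximizers

**Lemma A.1.** *Every $K$ has a soft maximizer.*

*Proof.* Let $a^*(y)$ be a measurable choice of maximizer of $\langle y,\cdot\rangle$ on $K$. Put $\tau=\eta/w$ and $\sigma(y)=\mathbb E\,a^*(y+\tau\xi)\in K$. By Jensen's inequality,

$$\langle y,\sigma(y)\rangle=\mathbb E\max_{a\in K}\langle y+\tau\xi,a\rangle-\tau\,\mathbb E\langle\xi,a^*(y+\tau\xi)\rangle\ge\max_{a\in K}\langle y,a\rangle-\tau w .$$

The map $\sigma$ is a Gaussian convolution of a map bounded by one. Differentiating the density bounds its $k$-th derivative by $O(\tau^{-k})$ for $k\le3$. ∎

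### A.2 Concentration of the sketch

The gradient at a stable point depends on $\Phi$. We therefore need a bound that is uniform over all gradients that can occur.

**Lemma A.2.** *Fix an admissible $L$. With probability at least $1-e^{-5w^2}$, both of the following hold:*

$$\|\Phi^Tx\|\le U\qquad\text{for all }x\in[-1,1]^d, \tag{4}$$

$$\big|\,\|\Phi v\|_1-\|v\|\,\big|\le\eta^2\qquad\text{for all }v\in V, \tag{5}$$

*where $V=\{\nabla L(\theta)+ta:\ \theta,a\in K,\ |t|\le1\}$.*

*Proof.* A standard Gaussian $d\times N$ matrix has norm at most $\sqrt N+2\sqrt d$, except with probability $e^{-d/2}$. This gives (4).

For (5) we use [18, Lemma 2.1]. For a set $V$ in the ball of radius $R$, with $\bar w=\mathbb E\sup_{v\in V}|\langle\xi,v\rangle|$, it states that

$$\Pr\left[\sqrt{2/\pi}\,\sup_{v\in V}\big|\|\Phi v\|_1-\|v\|\big|>\frac{4\bar w}{\sqrt d}+r\right]\le2e^{-dr^2/(2R^2)}.$$

Here $R=2$. Since $\nabla L$ is 1-Lipschitz on $K$, the Sudakov–Fernique inequality gives $w(\nabla L(K))\le w$. Every set $T$ in the unit ball satisfies $\mathbb E\sup_{v\in T}|\langle\xi,v\rangle|\le2w(T)+1$. Hence $\bar w\le6w$. Take $r=\eta^2/4$, and take the constant in the definition of $d$ large enough. ∎

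### A.3 Absence of bad stable points: Theorem 3.2

We work on the event of Lemma A.2. The rest of the argument is deterministic.

**Step 1: Dimension and regularity.** The weights $W_j$ decay doubly exponentially, while $D$ grows linearly in $J$. Thus (2) gives $J=O(\log\log(N/\varepsilon))$, and the bound on $D$ follows. Since (2) fails for $J=1$, minimality of $J$ gives

$$\delta=W_J^2\ge\big(\eta^2/(40DU^2)\big)^2\ge(\varepsilon/N)^{O(1)}.$$

By (2) and (4),

$$\|\Psi-\bar\theta\|\le\delta UD\le\eta^2/(40U). \tag{6}$$

So the image of $\Psi$ is within $\varepsilon$ of $K$. The chain rule and $S\ge1$ bound the first three derivatives of $\Psi$ by $(N/\varepsilon)^{O(1)}$.

Let $\Lambda_0\ge1$, with $\Lambda_0=(N/\varepsilon)^{O(1)}$, bound the first two derivatives of $z\mapsto a(z)$. Put

$$\kappa=\frac{\delta\varepsilon}{16m},\qquad \gamma=\frac{\kappa\delta^3}{2\Lambda_0^{3/2}}\le\delta^2 .$$

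Choose $\Lambda=(N/\varepsilon)^{O(1)}$ larger than $1/\gamma$ and than the derivative bounds. This proves item 1.

Now let $\omega$ be a $\gamma$-stable point of $F=L\circ\Psi$, and put

$$g=\nabla L(\Psi(\omega)),\qquad \mu=\min_{a\in K}\langle g,a\rangle,\qquad G=\langle g,\bar\theta\rangle-\mu .$$

By (6), it suffices to prove $G\le\varepsilon/2$. **Assume that $G>\varepsilon/2$.** Then $\eta<G/500$. Also $\|g\|\ge G/2>0$, because $K$ has diameter at most 2.

**Step 2: A nearly idle register finds a good point.** Consider a register $z$. With all other parameters fixed, $\Psi$ has the form

$$\text{const}+\alpha\,a(z)+\delta'u(z),\qquad \alpha\ge0,\quad \delta'\in[\delta,2\delta].$$

We claim that if $\alpha\Lambda_0\le\delta^2$, then

$$\langle g,u(z)\rangle\le-\|g\|+3\eta^2,\qquad \langle g,a(z)\rangle\le\mu+13\eta . \tag{7}$$

Put $y=\Phi g$, and write $\partial_k$ for the derivative in $z_k$. We have

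$$\partial_kF=\alpha\langle g,\partial_ka\rangle+\delta'y_k\cos z_k,$$

$$\partial_k^2F=\alpha\langle g,\partial_k^2a\rangle-\delta'y_k\sin z_k+\nabla^2L[\partial_k\Psi,\partial_k\Psi].$$

By (4), each row of $\Phi$ has norm at most $U$, so $\|\partial_k\Psi\|\le3\delta U$. Stability now gives

$$|y_k\cos z_k|\le\zeta,\qquad y_k\sin z_k\le\zeta,\qquad\text{where }\zeta=11\delta U^2 .$$

It follows that $|y_k|\le|y_k\cos z_k|+|y_k\sin z_k|\le3\zeta-y_k\sin z_k$. By (2), $3d\zeta\le\eta^2$. Summing over $k$ and writing $u=u(z)$, we obtain

$$\langle g,u\rangle\le-\|\Phi g\|_1+\eta^2. \tag{8}$$

By duality, (4) gives $\|\Phi v\|_1\le U\|v\|$ for all $v$. By (6), $\|g-\nabla L(\bar\theta)\|\le\eta^2/(40U)$. Thus (5) implies

$$\big|\,\|\Phi(g+ta)\|_1-\|g+ta\|\,\big|\le2\eta^2\qquad(a\in K,\ |t|\le1). \tag{9}$$

Taking $t=0$ and using (8) proves the first part of (7).

For $a\in K$ and $t=\pm\eta$, we have

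$$-\langle g+ta,u\rangle\le\|\Phi(g+ta)\|_1\le\|g+ta\|+2\eta^2 .$$

Adding the first part of (7) gives

$$-t\langle a,u\rangle\le\|g+ta\|-\|g\|+5\eta^2\le\frac{t\langle g,a\rangle+\eta^2/2}{\|g\|}+5\eta^2 .$$

Multiply by $\|g\|\le1$ and use both signs of $t$. This yields

$$\big|\langle g,a\rangle+\|g\|\langle u,a\rangle\big|\le6\eta\qquad\text{for all }a\in K .$$

Let $a_0\in K$ attain $\mu$. Applying the last bound twice, together with (1),

$$\langle g,\sigma(u)\rangle\le-\|g\|\langle u,\sigma(u)\rangle+6\eta\le-\|g\|\langle u,a_0\rangle+7\eta\le\mu+13\eta .$$

This proves (7).

**Step 3: A descent direction makes the preceding layer concave.** Define

$$v_j=b_j-\bar\theta\quad(0\le j\le J),\qquad v_{J+1}=S\,u(z_*).$$

Call an index $j$ *good* if $\langle g,v_j\rangle\le-G/4$. The register $z_*$ has $\alpha=0$. So (7), $S\ge1$ and $\|g\|\ge G/2$ show that $J+1$ is good.

Fix $j\le J$ and suppose that $j+1$ is good. We first note that

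$$W_{j+1}\|v_{j+1}\|\le W_j/50,\qquad W_{j+1}|\langle g,v_{j+1}\rangle|\le W_jG/100. \tag{10}$$

For $j<J$, these follow from $W_{j+1}\le W_j/100$, $\|v_{j+1}\|\le2$ and $-G\le\langle g,v_{j+1}\rangle\le0$. For $j=J$, both follow from $W_{J+1}\|v_{J+1}\|\le2U\sqrt\delta\,W_J\le\eta W_J/3$.

Fix a switch $(z,z',s)$ in layer $j$, and write $a=a(z)$ and $a'=a(z')$. Regard $\Psi$ and $F$ as functions of $c=\cos s$. The variable $c$ enters $b_j$ linearly and $q_j$ quadratically. Differentiating (3) gives

$$S\Psi_c=\frac{\lambda_j}{2m}(a-a')+\frac{2W_{j+1}c}{m}\,v_{j+1}, \tag{11}$$

$$S\Psi_{cc}=\frac{2W_{j+1}}{m}\,v_{j+1}-\mathbf 1_{\{j<J\}}\frac{4W_{j+1}c}{m}\,\Psi_c . \tag{12}$$

Since $\lambda_j\le2W_j$, equations (10) and (11) give $\|\Psi_c\|\le3W_j/m$.

We have $F_{cc}=\langle g,\Psi_{cc}\rangle+\nabla^2L[\Psi_c,\Psi_c]$. Using (12) and the goodness of $j+1$,

$$F_{cc}\le-\frac{W_{j+1}G}{4m}+\frac{12W_{j+1}W_j+9W_j^2}{m^2}\le-\frac{W_{j+1}\varepsilon}{8m}+\frac{1000W_{j+1}}{m^2}\le-\kappa . \tag{13}$$

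The second inequality uses $W_j^2/100\le W_{j+1}\le W_j/100$. The third uses $m\ge16000/\varepsilon$ and $W_{j+1}\ge\delta$.

**Step 4: A concave switch has two good registers.** Put $t=|\sin s|$. Stability in the variable $s$ says

$$|F_c|\,t\le\gamma,\qquad F_{cc}t^2-F_c\,c\ge-\gamma . \tag{14}$$

By (13), $\kappa t^2\le\gamma+|F_c|$. Multiplying by $t$ gives $\kappa t^3\le2\gamma$, and hence $t^2\le\delta^2/\Lambda_0$.

Exchanging $z$ with $z'$ and $s$ with $\pi-s$ leaves $\Psi$ unchanged, so we may assume $c\ge0$. Then $c\ge1/2$ and $1-c\le t^2$. The coefficient of $a(z')$ in $\Psi$ is

$$\alpha=\frac{\lambda_j(1-c)}{2mS}\le t^2\le\frac{\delta^2}{\Lambda_0}.$$

Step 2 therefore applies to $z'$, and gives

$$\langle g,a'\rangle\le\mu+13\eta\le\mu+G/20 .$$

Next, (13) and (14) give $F_c\,c\le\gamma$, so $SF_c\le4\gamma$. Take the inner product of (11) with $g$. Using (10) and $\lambda_j\ge W_j\ge\delta$, we obtain

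$$\langle g,a-a'\rangle\le\frac{8m\gamma}{\delta}+\frac{4G}{100}\le\frac G{20}.$$

Thus both $a$ and $a'$ have inner product at most $\mu+G/10$ with $g$. This holds for every switch in layer $j$. Averaging over the layer gives $\langle g,v_j\rangle\le-9G/10$, so $j$ is good.

**Step 5: Conclusion.** By downward induction, every index is good. However, the definition of $\bar\theta$ gives $\sum_{j=0}^J\lambda_jv_j=0$. Taking the inner product with $g$ yields $0\le-SG/4<0$, a contradiction. Hence $G\le\varepsilon/2$, which proves item 2. ∎

### A.4 Failure of linear and deterministic maps: Theorem 3.1

**Part (a).** The losses $L_i(\theta)=\|\theta-e_i\|^2/6$ are convex and admissible, and $\min_KL_i=0$. Let $\Pi$ be the orthogonal projector onto the linear span of the image of $\Psi$. Its rank is at most $D+1$.

If $\inf L_i\circ\Psi\le1/10$, then $\|\Pi e_i\|^2\ge2/5$. Consequently

$$D+1\ge\sum_i\mathbb E\|\Pi e_i\|^2\ge N/5 .$$

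**Part (b).** Choose $\omega$ where the Jacobian of $\Psi$ has maximal rank. Let $E$ be the span of $\Psi(\omega)$ and of all first and second partial derivatives at $\omega$. Then $\dim E\le(D+1)(D+2)/2\le N/2$. Hence there are an index $i$ and a unit vector $h\perp E$ with $\langle h,e_i\rangle\ge1/\sqrt2$. Put

$$L(\theta)=-\tfrac12\langle h,\theta\rangle+\tau\|\theta-\Psi(\omega)\|^2 .$$

For small $\tau>0$ this loss is convex and admissible, with $L(\Psi(\omega))=0$ and $L(e_i)<-1/10$.

By the constant rank theorem, there are local coordinates $(x,x')$ centred at $\omega$ in which $\Psi=\psi(x)$ for an immersion $\psi$. The first two derivatives of $\psi$ at $0$ lie in $E$, so $\langle h,\psi(x)\rangle=O(\|x\|^3)$. Near $0$, the quantity $\|\psi(x)-\psi(0)\|^2$ is at least a positive multiple of $\|x\|^2$. Thus $\omega$ is a local minimum of $L\circ\Psi$.

**Part (c).** Let $K$ be the convex hull of $e_1,\dots,e_N$ and $N^3$ independent uniform points on the unit sphere. We may round $\Lambda$ up to an integer. We show that, for a small constant $c_0>0$, with positive probability no map with the stated property has $D\log\Lambda\le c_0N$. In this range $D\le N\le\Lambda$.

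**Step 1: A finite family of local descriptions.** A *jet* is a triple $(\hat\theta,A,Q)$ consisting of a vector in $\mathbb R^N$ of norm at most 3, an $N\times D$ matrix, and an $\mathbb R^N$-valued symmetric bilinear form on $\mathbb R^D$. All entries are multiples of $\Lambda^{-4}$ of magnitude at most $\Lambda$.

For given $D$ and $\Lambda$ there are $\exp(O(ND^2\log\Lambda))$ jets. Over all pairs $(D,\Lambda)$ in our range there are therefore $\exp(O(N^3))$. To each jet associate the set

$$\mathcal C=\Big\{h:\ \|h\|=1,\ \ \|A^Th\|\le\tfrac1{2\Lambda},\ \ \langle h,Q\rangle\succeq-\tfrac1{2\Lambda}I\Big\}.$$

Call a unit vector $a$ *compatible* with the jet if $\langle h,\hat\theta-a\rangle\le1/5$ for all $h\in\mathcal C$.

**Step 2: No large jet is compatible with all the random points.** By concentration on the sphere, there is $c_1>0$ such that, for large $N$, two subsets at distance at least $1/10$ have product of measures at most $e^{-2c_1N}$. Call a jet *large* if $\mathcal C$ has measure at least $e^{-c_1N}$.

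Fix a large jet, and let $a$ be uniform on the sphere. Except with probability $e^{-\Omega(N)}$, we have $|\langle a,\hat\theta\rangle|\le1/10$, and some $h\in\mathcal C$ lies within $1/10$ of $-a$. In that case

$$\langle h,\hat\theta-a\rangle\ge1-\tfrac1{10}-\tfrac1{10}\|\hat\theta-a\|\ge\tfrac12,$$

so $a$ is not compatible. All $N^3$ random points are therefore compatible with probability $e^{-\Omega(N^4)}$. By a union bound, we can fix $K$ so that no large jet is compatible with all of them.

**Step 3: The map would supply such a jet.** Cover one period of $\Psi$ by $\Lambda^{O(D)}$ balls of radius $1/(4\Lambda^2)$. For each unit vector $h$, the function $\langle h,\Psi\rangle$ attains its minimum in one of them. By regularity, the centre of that ball is $1/(4\Lambda)$-stable for this function.

Hence a single centre $\omega$ is $1/(4\Lambda)$-stable for a set of directions $h$ of measure at least $\Lambda^{-O(D)}$. If $c_0$ is small enough, this measure is at least $e^{-c_1N}$.

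Round $\Psi(\omega)$ and its first two derivatives to a jet. Each rounding error has norm at most $\sqrt N D\Lambda^{-4}\le1/(4\Lambda)$. So $\mathcal C$ contains all of these directions, and the jet is large.

Conversely, for every $h\in\mathcal C$, the point $\omega$ is $1/\Lambda$-stable for $\langle h,\Psi\rangle$. The hypothesis gives $\langle h,\Psi(\omega)-a\rangle\le1/10$ for all $a\in K$. Every random point is thus compatible with the jet, contradicting Step 2. ∎

### A.5 The entropy lower bound: Theorem 3.3

We use $\Psi$ to build a short code for the points of $P$. The averaging argument is the perceptron-style proof of the approximate Carathéodory theorem; compare [23].

**Step 1: One copy of $\Psi$ handles one direction.** Let $Y$ be the image of an $\varepsilon/\Lambda$-net of the domain. Then $|Y|\le M:=(3\Lambda^2/\varepsilon)^D$.

Fix $a\in P$ and a unit vector $h$. The loss

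$$L_h(\theta)=-\tfrac12\langle h,\theta\rangle+\tfrac\varepsilon2\|\theta\|^2$$

is convex and admissible. With probability at least $1/2$, some $y$ in the image of $\Psi$ has $L_h(y)\le L_h(a)+2\varepsilon$. For such a $y$,

$$\langle h,a-y\rangle+\varepsilon\|y\|^2\le5\varepsilon .$$

In particular $\varepsilon\|y\|^2\le\|y\|+2$, so $\|y\|\le2/\varepsilon$. Passing to the net, with probability at least $1/2$ there is $y\in Y$ with

$$\langle h,a-y\rangle\le6\varepsilon,\qquad \|a-y\|\le3/\varepsilon . \tag{15}$$

**Step 2: Several copies approximate $a$.** Put $k=\lceil\varepsilon^{-4}\rceil$, and take $4k$ independent copies of $Y$. Start with $r=0$ and examine the copies in turn. For each copy, take $h=r/\|r\|$, or any unit vector if $r=0$. If the copy contains a point $y$ satisfying (15), select it and add $a-y$ to $r$. Stop after $k$ selections.

Each trial succeeds with conditional probability at least $1/2$. So $k$ selections are made with probability at least $1/2$.

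Let $r_i$ be the value of $r$ after $i$ selections. By (15),

$$\|r_i\|^2\le(\|r_{i-1}\|+6\varepsilon)^2+9/\varepsilon^2 .$$

Induction gives $\|r_i\|\le6\varepsilon i+3\sqrt i/\varepsilon$. The average of the $k$ selected points is therefore within $\|r_k\|/k\le9\varepsilon$ of $a$.

**Step 3: Counting.** Let $P'\subset P$ be a maximal subset with pairwise distances greater than $20\varepsilon$. Then $H(P,20\varepsilon)\le\log|P'|$.

By Step 2, some realization of the $4k$ copies approximates at least half of the points of $P'$ to within $9\varepsilon$. Distinct points require distinct averages, and a realization offers at most $(M+1)^{4k}$ averages. Hence

$$H(P,20\varepsilon)\le\log2+4k\log(M+1)=O\big(\varepsilon^{-4}D\log(\Lambda/\varepsilon)\big).\qquad∎$$
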